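# A Sharp Square-Root Law for Bankruptcy Control in Mean-Variance Markets with Regime Switching

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies how fast wealth can grow when bankruptcy must be unlikely and only the means and covariances of the returns are known. The market has a riskless asset and an observed irreducible Markov regime. Returns are independent given the regimes and have no known bound, and the investor may randomize. We prove that the largest discounted wealth that can be secured in $T$ periods with probability $1-\varepsilon$, with no bankruptcy on the way, is $\exp(a\sqrt T+O(\log T))$. The constant $a$ is found in closed form under a leverage limit and, for $\varepsilon$ below an explicit threshold, without one. Below that threshold, the usual date-by-date Tchebycheff constraints lose more than half of the exponent. We also characterize the growth rates that can be sustained forever.

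## 1. INTRODUCTION

The control of disaster probabilities through two moments goes back to (Roy [1952]). It entered dynamic portfolio selection in (Li et al. [1998]), and (Zhu et al. [2004]) added bankruptcy constraints at intermediate dates to the multi-period mean-variance model of (Li and Ng [2000]). Markov regimes, studied for the terminal problem in (Çakmak and Özekici [2006]), were brought into the generalized formulation in (Costa and Araujo [2008]). A mean-field treatment of the model without regimes was given in (Cui et al. [2014]).

In these treatments of bankruptcy, the probability is replaced by its Tchebycheff bound, and the resulting quadratic problem is solved. The question behind the model is left open: how much wealth can be secured, from means and covariances alone, if the constraint is on the true probability of ever going bankrupt?

For one period the worst case over all laws with given moments is known (El Ghaoui et al. [2003]). The closest multi-period works are (Rujeerapaiboon et al. [2016]), which optimizes a quadratic approximation of the growth rate over fixed-mix portfolios, and (Rujeerapaiboon et al. [2018]), which gives sharp tail bounds for uncontrolled products. Both assume only serial correlation information. Growth under a drawdown constraint for a known law is treated in (Busseti et al. [2016]).

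In this paper we answer the question for long horizons, over all adapted strategies, in a market with a riskless asset and conditionally independent returns. Let $s_i$ be the largest Sharpe ratio in regime $i$, and let $\pi_i$ be the stationary probability of that regime. Our main result, Theorem 1, states that without trading restrictions the best log-wealth that can be secured with probability $1-\varepsilon$ is

$$
2\left(T\,\log\frac1{1-\varepsilon}\;\sum_i\frac{\pi_i s_i^2}{1-s_i^2\,\varepsilon/(1-\varepsilon)}\right)^{1/2}+O(\log T),
$$

provided that $\varepsilon<1/2$ and the denominators are positive. Under any finite leverage limit the denominators become $1$, and every $\varepsilon\in(0,1)$ is allowed. One explicit randomized strategy attains this value in all the markets considered. Conversely, there is a time-homogeneous market in which it cannot be beaten, even by an investor who knows the law. To our knowledge this frontier was not known even for one asset and one regime.

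We also treat known loss bounds of order $\sqrt T$, measure the loss caused by the Tchebycheff constraints, and characterize growth over an infinite horizon.

Some ingredients are borrowed. Investing a proportion of the cushion is the idea of portfolio insurance (Black and Perold [1992]). That randomization can help under ambiguity was shown in (Delage et al. [2019]). Our least favourable law uses the same indifference device as the equal-revenue distribution of auction theory. Section 4.4 uses signed martingale densities, as in (Schweizer [1995]).

Section 2 sets up the model, and Section 3 analyses two auxiliary policies. Section 4 contains the necessary and the sufficient condition for a wealth target to be attainable. Section 5 removes the horizon, and Section 6 concludes.

## 2. DEFINITIONS AND THE MARKET MODEL

A prime denotes transposition, and $x_\pm=\max(\pm x,0)$. The regime $\theta(t)$ is an irreducible time-homogeneous Markov chain on $\{1,\dots,m\}$, with stationary law $(\pi_i)$ and any initial law. We write $\pi_i(t)=P(\theta(t)=i)$.

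There are one riskless and $n$ risky securities, and all amounts are discounted. The excess return over period $t$ is $B(t)\in\mathbb R^n$. For each regime the investor knows a mean $b_i\neq0$ and a covariance matrix $\Sigma_i>0$.

A *market* $P$ is given by laws $F_{t,i}$ on $\mathbb R^n$ with mean $b_i$ and covariance $\Sigma_i$. Given the whole path of $\theta$, the vectors $B(t)$ are independent with laws $F_{t,\theta(t)}$. We denote by $\mathcal P$ the set of all markets, and by $\mathcal P_h$ the set of *homogeneous* ones, for which $F_{t,i}$ does not depend on $t$.

The investor may use a uniform variable $U$ independent of the market, and hence a whole sequence of independent uniform variables. A strategy $u(t)\in\mathbb R^n$ is a Borel function of $U,\theta(0),\dots,\theta(t),B(0),\dots,B(t-1)$. These variables generate $\mathcal F_t$. The wealth satisfies

$$
V(t+1)=V(t)+B(t)'u(t),\qquad V(0)=1. \tag{1}
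$$

Solvency up to time $t$ is the event $A(t)=\{V(k)>0,\ k\le t\}$. A constant discounted disaster level $\psi<V_0$ is reduced to this case by passing to $(V-\psi)/(V_0-\psi)$.

For a leverage limit $L\in(0,\infty]$, let $\mathcal U_L$ be the set of strategies with $(u(t)'\Sigma_{\theta(t)}u(t))^{1/2}\le LV(t)$ for every history in $A(t)$. Thus $\mathcal U_\infty$ contains all strategies. Set

$$
s_i=(b_i'\Sigma_i^{-1}b_i)^{1/2},\qquad X(t)=b_{\theta(t)}'\Sigma_{\theta(t)}^{-1}B(t)/s_{\theta(t)},
$$

and let $s_{\min},s_{\max}$ be the extreme values of $s_i$. In regime $i$, the return $X(t)$ has mean $s_i$ and variance $1$. Using *leverage* $f(t)$ means taking $u(t)=0$ outside $A(t)$ and, on $A(t)$,

$$
u(t)=f(t)V(t)\,\Sigma_{\theta(t)}^{-1}b_{\theta(t)}/s_{\theta(t)},\quad\text{so that}\quad V(t+1)=V(t)\big(1+f(t)X(t)\big). \tag{2}
$$

### 2.1 The Bankruptcy Control Problem

Let $S_T(x)=A(T)\cap\{V(T)\ge e^x\}$. The value of the problem is

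$$
G_T=\sup\{x:\ \text{some }u\in\mathcal U_L\text{ has }P(S_T(x))\ge1-\varepsilon\text{ for all }P\in\mathcal P\}.
$$

We compare it with the worst-case value for an investor who faces a homogeneous market and is told its law:

$$
\overline G_T=\inf_{P\in\mathcal P_h}\sup\{x:\ \text{some }u\in\mathcal U_L\text{ has }P(S_T(x))\ge1-\varepsilon\}.
$$

Clearly $G_T\le\overline G_T$. Expected wealth would not be a useful objective when $L=\infty$, since a huge bet placed with probability $\varepsilon$ makes it arbitrarily large.

Put $\varepsilon^*=\min\{1/2,\ 1/(1+s_{\max}^2)\}$. The main hypothesis is:

**(H)** Either $L<\infty$ and $0<\varepsilon<1$, or $L=\infty$ and $0<\varepsilon<\varepsilon^*$.

Under (H) define $p=1-\varepsilon$, $\ell=-\log p$ and

$$
d_i=\begin{cases}1,&L<\infty,\\ 1+s_i^2-s_i^2/p,&L=\infty,\end{cases}\qquad
a=2\Big(\ell\sum_i\frac{\pi_is_i^2}{d_i}\Big)^{1/2},\qquad c_i=\frac{2\ell s_i}{a\,d_i}. \tag{3}
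$$

Then $d_i>0$, and

$$
\sum_i\pi_ic_i^2d_i=\ell,\qquad 2\sum_i\pi_ic_is_i=a. \tag{4}
$$

The letter $C$ denotes constants that may change from line to line. They depend on the chain, the $s_i$, $\varepsilon$, $L$ and parameters declared fixed. They never depend on $T$, the target $x$, the market or the strategy. Finite-horizon estimates are asserted for all large $T$, with a threshold that is uniform in the same sense.

### 2.2 The Tchebycheff Formulation

With the disaster level at zero, problem $PBC$ of (Costa and Araujo [2008]) bounds $Var(V(t))$ by $\varrho(t)(EV(t))^2$. To certify $P(A(T))\ge1-\varepsilon$ from these constraints by the union bound, one requires

$$
EV(t)>0,\quad Var(V(t))\le\varrho(t)(EV(t))^2\quad(1\le t\le T),\qquad\sum_{t=1}^T\varrho(t)\le\varepsilon. \tag{5}
$$

We return to (5) in Section 4.4.

## 3. TWO AUXILIARY CONTROL POLICIES

We begin with two elementary facts. Let $N_i(T)$ count the times $t<T$ with $\theta(t)=i$.

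**Lemma 1.** We have $|EN_i(T)-\pi_iT|\le C$ and $E|N_i(T)-\pi_iT|\le C\sqrt T$. With probability at least $1-1/T$, $\max_i|N_i(T)-\pi_iT|\le C\sqrt{T\log T}$.

**Proof.** Let $\mathsf P$ be the transition matrix. By irreducibility the Poisson equation $g-\mathsf Pg=1_{\{i\}}-\pi_i$ has a solution. Hence

$$
N_i(T)-\pi_iT=g(\theta(0))-g(\theta(T))+\sum_{t<T}\big[g(\theta(t+1))-\mathsf Pg(\theta(t))\big].
$$

The sum is a martingale with bounded increments. Its mean, its variance and Azuma's inequality give the three claims. ■

Let $D_{t,i}$ be the value of $E[X(t)_-^2]$ under $F_{t,i}$.

**Lemma 2.** We have $D_{t,i}\le1$ and, under $F_{t,i}$ and for $0\le\delta<s_i$,

$$
P(X(t)>\delta)\ge\frac{(s_i-\delta)^2}{1+s_i^2-D_{t,i}}. \tag{6}
$$

**Proof.** By the Cauchy–Schwarz inequality, $s_i-\delta\le E(X-\delta)_+\le(P(X>\delta)\,EX_+^2)^{1/2}$. Also $EX_+^2=1+s_i^2-D_{t,i}$. This proves (6), and $\delta=0$ gives $D_{t,i}\le1$. ■

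The first policy does well when the $D_{t,i}$ are small. Let $L_0=\min(1,L)$, and let $U_t$ be independent uniform variables. The *Pareto policy* with parameter $\hat c\in(0,\infty)^m$ uses

$$
f(t)=\hat c_{\theta(t)}/\sqrt{TU_t}\ \text{ if this number is at most }L_0,\qquad f(t)=0\ \text{ otherwise}. \tag{7}
$$

**Proposition 1.** Uniformly for $\hat c$ in a fixed compact subset of $(0,\infty)^m$ and for $P\in\mathcal P$, the Pareto policy satisfies

$$
P(A(T))\ge\exp\Big(-\frac1T\sum_{t<T}\sum_i\pi_i(t)\hat c_i^2D_{t,i}-\frac CT\Big), \tag{8}
$$

$$
P\Big(A(T),\ \log V(T)<2\sqrt T\sum_i\pi_i\hat c_is_i-C\log T\Big)\le\frac2T. \tag{9}
$$

**Proof.** Condition on the path of $\theta$. The pairs $(f(t),X(t))$ are then independent, and $f(t)$ is independent of $X(t)$. In regime $i$ we have $P(f\ge y)\le\hat c_i^2/(Ty^2)$ for $y>0$, and so

$$
P(fX\le-1)\le\hat c_i^2D_{t,i}/T.
$$

Multiply the survival probabilities, use $\log(1-h)\ge-h-h^2$ for $0\le h\le1/2$, and average over $\theta$ with Jensen's inequality. This gives (8).

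On $(0,\infty)$ the law of $f$ has a density bounded by $2\hat c_i^2/(Ty^3)$. Integration gives

$$
Ef=\frac{2\hat c_i}{\sqrt T}-\frac{2\hat c_i^2}{TL_0},\qquad Ef^2=\frac{\hat c_i^2}T\log\frac{TL_0^2}{\hat c_i^2}.
$$

By Taylor's formula on $[-1/2,\infty)$, and since $1-y/2+3y^2>0$ everywhere,

$$
(1+y)^{-1/2}1_{\{y>-1\}}\le1-\frac y2+3y^2+(1+y)^{-1/2}1_{\{-1<y<-1/2\}}.
$$

Put $y=fX$. Given $X<0$, the density of $fX_-$ on $(1/2,1)$ is at most $16\hat c_i^2X_-^2/T$. The last term therefore has expectation at most $16\sqrt2\,\hat c_i^2/T$, and

$$
E\big[(1+fX)^{-1/2}1_{\{fX>-1\}}\big]\le1-\frac{\hat c_is_i}{\sqrt T}+\frac{C\log T}T. \tag{10}
$$

Consequently

$$
E\big[1_{A(T)}V(T)^{-1/2}\mid\theta\big]\le T^C\exp\Big(-T^{-1/2}\sum_iN_i(T)\hat c_is_i\Big).
$$

Markov's inequality and Lemma 1 yield (9). ■

The second policy does well when the $D_{t,i}$ are large. Given $x\ge0$, draw $J$ uniformly from $\{1,\dots,n_i\}$, where $n_i=\lceil\pi_iT\rceil$. Let $\tau$ be the time of the $J$-th visit to regime $i$. The *single bet in regime $i$* uses $f(\tau)=Te^x$ if $\tau<T$, and zero leverage at all other times.

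**Proposition 2.** For every $P\in\mathcal P$, the single bet in regime $i$ satisfies

$$
P(S_T(x))\ge\frac1{\pi_iT}\sum_{t<T}\pi_i(t)\frac{s_i^2}{1+s_i^2-D_{t,i}}-\frac C{\sqrt T}. \tag{11}
$$

**Proof.** The bet succeeds if $\tau<T$ and $X(\tau)>1/T$. The time $\tau$ depends only on $\theta$ and $J$. By (6), success given $\tau=t$ has probability at least $s_i^2/(1+s_i^2-D_{t,i})-C/T$, and this ratio is at most $1$. Moreover

$$
P(\tau=t)=P(\theta(t)=i,\ N_i(t)<n_i)/n_i\le\pi_i(t)/n_i.
$$

The differences between the two sides sum over $t<T$ to $E(N_i(T)-n_i)_+/n_i\le C/\sqrt T$. Replacing $n_i$ by $\pi_iT$ costs at most $C/T$. ■

## 4. SOLUTION OF THE BANKRUPTCY CONTROL PROBLEM

Sub-section 4.1 bounds the attainable targets from above, and Sub-section 4.2 shows that the bound is attained. The remaining sub-sections treat loss bounds and the Tchebycheff constraints.

### 4.1 Necessary condition

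**Proposition 3.** Assume (H). Fix $\gamma>0$ and $\omega_i\ge\gamma^2s_i^2/d_i$. For each large $T$ there is $P\in\mathcal P_h$, with $X(t)\ge-\gamma s_i\sqrt T/\omega_i$ in regime $i$, such that every $u\in\mathcal U_L$ has $P(S_T(x))<1-\varepsilon$ for

$$
x=\frac{\sqrt T}\gamma\Big(\ell+\sum_i\pi_i\omega_i\Big)+C\log T. \tag{12}
$$

**Proof.** *Construction of the market.* For a constant $K$ chosen below, set

$$
\varepsilon_T=\varepsilon+\frac1{\sqrt T},\qquad\rho=\frac{K\log T}{\sqrt T},\qquad\lambda_i=\frac{\gamma s_i}{\sqrt T},\qquad\kappa_i=\frac{(1+\rho)\omega_i}T.
$$

Let $q=\varepsilon_T$ if $L=\infty$, and $q=L\max_i\lambda_i$ if $L<\infty$. With $\xi$ uniform on $(0,1)$, define

$$
Y_i=\begin{cases}-\lambda_i/(\xi+\kappa_i),&\xi\le q,\\ r_i/(1-q),&\xi>q,\end{cases}\qquad r_i=s_i+\lambda_i\log(1+q/\kappa_i). \tag{13}
$$

Then $EY_i=s_i$ and $E(Y_i)_+=r_i\le s_i+C\log T/\sqrt T$. In both cases of (3),

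$$
EY_i^2\le\frac{r_i^2}{1-q}+\frac{\lambda_i^2}{\kappa_i}\le1+s_i^2-d_i+\frac{C\log T}{\sqrt T}+\frac{d_i}{1+\rho}.
$$

Here $C$ does not depend on $K$, since $\kappa_i\ge\omega_i/T$. Fix $K$ so large that $EY_i^2<1+s_i^2$ for all large $T$.

Let $X_i$ equal $Y_i$ with probability $1-T^{-2}$. Otherwise let it be a nonnegative two-point variable with mean $s_i$, whose second moment is chosen so that $EX_i^2=1+s_i^2$.

The matrix $\Sigma_i-b_ib_i'/s_i^2$ is positive semidefinite by the Cauchy–Schwarz inequality. Let $Z_i$ be an independent centred vector with this covariance that vanishes with probability at least $1-T^{-2}$. A scaled Gaussian vector times a Bernoulli variable will do. Take $F_{t,i}$ to be the law of $X_ib_i/s_i+Z_i$.

This law has mean $b_i$ and covariance $\Sigma_i$. Also $b_i'\Sigma_i^{-1}Z_i$ has variance zero, so $X(t)$ has the law of $X_i$ and obeys the stated lower bound.

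With probability at least $1-2/T$, the first $T$ returns agree with those of the *reduced market*, whose return in regime $i$ is $Y_ib_i/s_i$. Run any $u\in\mathcal U_L$ in the reduced market. This changes $P(S_T(x))$ by at most $2/T$.

*One period.* On $A(t)$ we now have $V(t+1)=V(t)(1+f(t)Y(t))$, where

$$
f(t)=\frac{b_{\theta(t)}'u(t)}{s_{\theta(t)}V(t)},\qquad|f(t)|\le L.
$$

Set $f(t)=0$ outside $A(t)$. Let

$$
h(t)=P(1+f(t)Y(t)\le0\mid\mathcal F_t),\qquad\Gamma=\max_i\frac{r_i}{\lambda_i}\le\frac{\sqrt T}\gamma+C\log T.
$$

Note that $h(t)\le\max(q,1-q)<1$. We claim that

$$
h(t)<\varepsilon_T\ \Longrightarrow\ E\big[(1+f(t)Y(t))_+\mid\mathcal F_t\big]\le\exp\big(\Gamma(h(t)+\kappa_{\theta(t)})\big). \tag{14}
$$

Let $\theta(t)=i$ and $h<\varepsilon_T$.

If $f>0$, then $h=\min\{q,(\lambda_if-\kappa_i)_+\}$. The minimum equals its second argument, because $h<q$ when $L=\infty$, and $\lambda_if\le q$ when $L<\infty$. Hence $f\le(h+\kappa_i)/\lambda_i$. Since $E(1+fY_i)_+\le1+fr_i$, (14) follows.

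If $f\le0$, then $h$ is $0$ or $1-q$. By (H), $1-q\ge\varepsilon_T$ for large $T$, so $h=0$. The expectation is then $1+fs_i\le1$. This proves (14).

*All periods.* The process $1_{A(t)}\prod_{k<t}(1-h(k))^{-1}$ is a martingale with mean $1$. For the event $\mathcal E=\{\prod_{t<T}(1-h(t))\le1-\varepsilon_T\}$, it follows that

$$
P(A(T)\cap\mathcal E)\le1-\varepsilon_T. \tag{15}
$$

Outside $\mathcal E$, every $h(t)$ is below $\varepsilon_T$, and $\sum_{t<T}h(t)\le-\log(1-\varepsilon_T)\le\ell+C/\sqrt T$. By (14), the product

$$
M=\prod_{t<T}(1+f(t)Y(t))_+\,1_{\{h(t)<\varepsilon_T\}}\,e^{-\Gamma(h(t)+\kappa_{\theta(t)})}
$$

has mean at most $1$, so $P(M\ge T)\le1/T$. By Lemma 1, except with probability $1/T$,

$$
\sum_{t<T}\kappa_{\theta(t)}\le\sum_i\pi_i\omega_i+C\log T/\sqrt T.
$$

Thus on $A(T)\setminus\mathcal E$, outside an event of probability at most $2/T$,

$$
\log V(T)<\Gamma\Big(\ell+\sum_i\pi_i\omega_i+\frac{C\log T}{\sqrt T}\Big)+\log T\le x,
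$$

once the constant in (12) is large enough. Together with (15), this shows that in the original market $P(S_T(x))\le1-\varepsilon_T+4/T<1-\varepsilon$. ■

### 4.2 Sufficient condition

**Proposition 4.** Assume (H). For each large $T$ there is $u\in\mathcal U_L$ with $P(S_T(a\sqrt T-C\log T))\ge1-\varepsilon$ for every $P\in\mathcal P$.

**Proof.** Let $\eta=K/\sqrt T$ and $\hat c_i=c_i\sqrt{1-\eta}$, with $K$ chosen below. For large $T$ we have $\hat c_i\in[c_i/2,c_i]$, so the constants of Proposition 1 do not depend on $K$. Let $x$ be the threshold in (9). By (4), $x\ge a\sqrt T-aK-C\log T$. Given a market, set

$$
\Delta_i=\frac1T\sum_{t<T}\pi_i(t)(D_{t,i}-d_i).
$$

Let $P_0$ be the probability of $S_T(x)$ under the Pareto policy. By (4), (8), (9), Lemma 1 and $e^z\ge1+z$,

$$
P_0-p\ge p\eta\ell-p\sum_i\hat c_i^2\Delta_i-\frac CT. \tag{16}
$$

If $L<\infty$, then $\Delta_i\le0$ by Lemma 2, and $K=1$ completes the proof.

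Suppose $L=\infty$, and let $P_i$ be the probability of $S_T(x)$ under the single bet in regime $i$. The function $D\mapsto s_i^2/(1+s_i^2-D)$ is convex on $[0,1]$. At $D=d_i$ it has value $p$ and slope $p^2/s_i^2$. Inserting its tangent line into (11) gives

$$
P_i-p\ge\frac{p^2}{\pi_is_i^2}\Delta_i-\frac C{\sqrt T}. \tag{17}
$$

At time $0$, select one of these $m+1$ policies with probabilities proportional to

$$
w_0=1,\qquad w_i=\pi_is_i^2\hat c_i^2/p. \tag{18}
$$

The unknown quantities $\Delta_i$ cancel between (16) and (17), leaving

$$
\sum_{j=0}^mw_j(P_j-p)\ge(p\ell K-C)/\sqrt T.
$$

This is nonnegative for a large $K$ that does not depend on the market. ■

We can now state the main result.

**Theorem 1.** Under (H), with $a$ given by (3), we have for all large $T$

$$
a\sqrt T-C\log T\ \le\ G_T\ \le\ \overline G_T\ \le\ a\sqrt T+C\log T.
$$

If instead $L=\infty$ and $\varepsilon^*<\varepsilon<1$, then $G_T=\infty$ for all large $T$.

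**Proof.** The lower bound is Proposition 4. For the upper bound, apply Proposition 3 with $\gamma=2\ell/a$ and $\omega_i=\gamma^2s_i^2/d_i$. Then $\sum_i\pi_i\omega_i=\ell$, and (12) becomes $a\sqrt T+C\log T$.

For the last assertion take any $x\ge0$. If $\varepsilon>1/(1+s_{\max}^2)$, then by (11) a single bet succeeds with probability at least $s_{\max}^2/(1+s_{\max}^2)-C/\sqrt T\ge1-\varepsilon$.

If $\varepsilon>1/2$, put $R=2T(e^x+1)$. Draw $j$ uniformly from $\{1,\dots,T^2\}$ and, independently, a fair sign $\sigma$. Let $z=2R^j/s_{\min}$. Hold the position whose gain is $\sigma zX(t)$, and stop after the first period in which $z|X(t)|>e^x+1$.

For each $t$, at most one value of $j$ puts $z|X(t)|$ in $(1/(2T),e^x+1]$. So with probability at least $1-1/T$ this happens for no $t<T$, and the wealth stays at least $1/2$ before the stopping period. Stopping occurs by the first period with $X(t)>s_{\min}/2$. By (6), such a period exists with probability $1-o(1)$, uniformly in the market.

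These events are independent of $\sigma$, and on them one of the two signs reaches the target. The success probability is thus at least $1/2-o(1)$, uniformly in $x$ and $P$. ■

The proof gives the following procedure.

- Step i): Compute $s_i$, $\pi_i$ and the constants (3).
- Step ii): Shrink $c_i$ to $\hat c_i$ as in Proposition 4.
- Step iii): If $L<\infty$, select the Pareto policy. If $L=\infty$, select it or a single bet with the weights (18).
- Step iv): Trade according to (2).

**Remark 1.** A constant proportion earns at most half of the exponent. Take $m=1$ and a constant leverage $f>0$. The two-point law with an atom at $-1/f$ causes bankruptcy with probability $f^2/(f^2+(1+fs_1)^2)$ in each period. This forces $f\le(1+o(1))\sqrt{\ell/T}$. In a market with $X\ge0$, Markov's inequality gives $pe^x\le(1+fs_1)^T$, so $x\le(1+o(1))s_1\sqrt{\ell T}$.

**Remark 2.** In (Costa and Araujo [2008]) one noise sequence, independent of $\theta$, drives all regimes. With a riskless security and time-invariant data as in Section 2, those markets belong to $\mathcal P$, so our guarantees apply to them. The least favourable market above is of that form when $m=1$. For $m>1$ its standardized law depends on the regime, which an investor who knows only the moments cannot exclude.

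**Remark 3.** The riskless security cannot simply be dropped. If all securities have a jointly nondegenerate Gaussian law, the probability of bankruptcy in each period is bounded below over all portfolios. Then $P(A(T))\to0$ for every strategy.

### 4.3 Known bounds on the losses

If losses have a known bound that stays fixed as $T$ grows, a small constant leverage gives exponential growth with no bankruptcy. The next theorem describes the transition, which occurs for bounds of order $\sqrt T$.

**Theorem 2.** Assume (H) and fix $\mu_i>0$. In the definitions of $G_T$ and $\overline G_T$, keep only the markets with $X(t)\ge-\mu_{\theta(t)}\sqrt T$. Then $G_T/\sqrt T$ and $\overline G_T/\sqrt T$ both converge to

$$
a_\mu=\min_{\gamma>0}\Big\{\frac\ell\gamma+\sum_i\pi_i\max\Big(\frac{\gamma s_i^2}{d_i},\frac{s_i}{\mu_i}\Big)\Big\}.
$$

**Proof.** Let $\gamma$ attain the minimum. The upper bound is Proposition 3 with $\omega_i=\max(\gamma^2s_i^2/d_i,\ \gamma s_i/\mu_i)$.

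For the lower bound, redefine $c_i=\gamma s_i/d_i$. The first-order condition for this convex problem provides $\alpha_i\in[0,1]$ with $\sum_i\pi_i\alpha_ic_i^2d_i=\ell$. Here $\alpha_i=1$ if $c_i>1/\mu_i$, and $\alpha_i=0$ if $c_i<1/\mu_i$. It follows that

$$
a_\mu=\sum_i\pi_is_i\big(2\alpha_ic_i+(1-\alpha_i)/\mu_i\big).
$$

Fix $\delta\in(0,1)$. In regime $i$, independently in each period, use (7) with probability $\alpha_i$ and the leverage $(1-\delta)/(\mu_i\sqrt T)$ otherwise.

The second choice keeps $y=fX\ge-1+\delta$. It never causes bankruptcy, and on that range $(1+y)^{-1/2}\le1-y/2+C_\delta y^2$. Hence (8) holds with $\hat c_i^2$ replaced by $\alpha_i\hat c_i^2$. Likewise (10), and therefore (9), holds with $\hat c_i$ replaced by $\alpha_i\hat c_i+(1-\alpha_i)(1-\delta)/(2\mu_i)$.

The proof of Proposition 4 now applies with $\alpha_i\hat c_i^2$ in place of $\hat c_i^2$ in (16) and (18). It gives $\liminf G_T/\sqrt T\ge(1-\delta)a_\mu$. Let $\delta\to0$. ■

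### 4.4 The cost of the Tchebycheff constraints

Write $\bar s^2=\sum_i\pi_is_i^2$.

**Theorem 3.** Let $0<\varepsilon<1/(1+s_{\max}^2)$. In every $P\in\mathcal P$, every square-integrable strategy satisfying (5) has

$$
\log EV(T)\le\min\Big\{\bar s,\ \frac{s_{\max}^2}{\sqrt{1+s_{\max}^2}}\Big\}\sqrt{\varepsilon T}+C.
$$

**Proof.** Let $H(t)=1-s_{\theta(t)}(X(t)-s_{\theta(t)})$. Given $\mathcal F_t$, we have $EH(t)=1$, $EH(t)^2=1+s_{\theta(t)}^2$ and $E[H(t)B(t)]=0$. For $\delta=0$ or $\delta=1/(1+s_{\max}^2)$, define

$$
Z(0)=1,\qquad Z(t+1)=1-\delta+\delta Z(t)H(t),\qquad\nu_t=Var(Z(t)H(t)).
$$

Then $EZ(t)=1$. For $\delta=0$ we have $\nu_t=Es_{\theta(t)}^2$. For the other value, $EZ(t+1)^2\le1-\delta^2+\delta EZ(t)^2$, so $EZ(t)^2\le1+\delta$ and $\nu_t\le1/\delta$. In both cases $\nu_t\le1+s_{\max}^2$.

Put $v(t)=EV(t)$ and $y(t)=V(t)/v(t)-1$. By (1), $E[Z(t)H(t)V(t+1)]=E[Z(t)V(t)]$, that is,

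$$
v(t+1)\big(1+E[Z(t)H(t)y(t+1)]\big)=v(t)\big(1+E[Z(t)y(t)]\big).
$$

The expectation on the left has modulus at most $\sqrt{\nu_t\varrho(t+1)}\le\sqrt{\varepsilon(1+s_{\max}^2)}<1$. Take logarithms. Use $\log(1+z)\le z$ on the right and $\log(1+z)\ge z-Cz^2$ on the left, and sum over $t$. Since $y(0)=0$ and $|E[Z(T)y(T)]|\le C$,

$$
\log v(T)\le\sum_{t<T}E\big[(Z(t+1)-Z(t)H(t))\,y(t+1)\big]+C.
$$

Now $Z(t+1)-Z(t)H(t)=(1-\delta)(1-Z(t)H(t))$. By the Cauchy–Schwarz inequality the sum is at most $(1-\delta)(\varepsilon\sum_t\nu_t)^{1/2}$. The two values of $\delta$, with Lemma 1, give the two bounds. ■

**Remark 4.** Since $a>2\bar s\sqrt\varepsilon$, for large $T$ the *expected* wealth under (5) is below the square root of the wealth that can be *secured* with probability $1-\varepsilon$. For $m=1$, $s_1=0.15$ and $\varepsilon=0.05$, the coefficient of $\sqrt T$ is about $0.068$ in Theorem 1 and below $0.005$ in Theorem 3.

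## 5. SOLUTION WITHOUT A FIXED HORIZON

### 5.1 A deterministic policy for all horizons

In homogeneous markets with a leverage limit, randomization is not needed to reach the leading term, and one policy serves every horizon.

**Theorem 4.** Let $L<\infty$, $0<\varepsilon<1$ and $\chi_i=\pi_ic_i^2$. At the $k$-th visit to regime $i$, use the leverage

$$
f_{i,k}=(L_0^{-2}+k/\chi_i)^{-1/2}.
$$

For every $P\in\mathcal P_h$, the probability of ever going bankrupt is at most $\varepsilon$. Moreover, for all large $T$ and all $y>0$,

$$
P\big(V(t)>0\text{ for all }t,\ \log V(T)\ge a\sqrt T-y\big)\ge1-\varepsilon-C(\log T)^2/y.
$$

**Proof.** Let $W_{i,k}$ be the value of $X-s_i$ at the $k$-th visit to $i$. These variables are independent, identically distributed in $k$, and independent of $\theta$. Let $\Omega_0$ be the event that $f_{i,k}W_{i,k}>-1$ for all $i,k$.

Fix $i$, and put $h_k=P(W_-^2\ge L_0^{-2}+k/\chi_i)$ with $W=W_{i,1}$. Then $h_k\le h_1<1$, and

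$$
\sum_{k\ge1}h_k\le\chi_iE\big[(W_-^2-L_0^{-2})1_{\{W_-^2\ge L_0^{-2}+1/\chi_i\}}\big]\le\chi_i(1-h_1).
$$

Hence $-\sum_k\log(1-h_k)\le\sum_kh_k/(1-h_1)\le\chi_i$. Since $\sum_i\chi_i=\ell$, we get $P(\Omega_0)\ge1-\varepsilon$.

On $\Omega_0$ there is no bankruptcy, and for $t<T$ we have $1+f(t)X(t)>f(t)s_{\theta(t)}\ge1/(C\sqrt T)$. For $1+z\ge1/(C\sqrt T)$ one has $\log(1+z)\ge z-Cz^2\log T$. Therefore, on $\Omega_0$,

$$
\log V(T)\ge\sum_{t<T}f(t)s_{\theta(t)}+\sum_{t<T}f(t)(X(t)-s_{\theta(t)})-C\log T\sum_{t<T}f(t)^2X(t)^2.
$$

The first sum is at least $2\sum_is_i\sqrt{\chi_iN_i(T)}-C$. By Lemma 1 and (4), this differs from $a\sqrt T$ by at most $C$ in $L^1$. Since $\sum_{t<T}f(t)^2\le C\log T$, the other two terms have $L^1$ norm at most $C(\log T)^2$. Markov's inequality completes the proof. ■

### 5.2 Sustainable growth rates

Let $\varphi(t)\ge0$ be nondecreasing with $\varphi(t)\to\infty$. Let $E_\varphi$ be the event that $V(t)>0$ for all $t$ and $\log V(t)\ge\varphi(t)$ for all large $t$. Call $\varphi$ *sustainable* in a class of markets if, for every $\varepsilon>0$, some $u\in\mathcal U_\infty$ has $P(E_\varphi)\ge1-\varepsilon$ throughout the class. The time from which the growth bound holds may be random and may depend on the market.

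**Theorem 5.**

(a) $\varphi$ is sustainable in $\mathcal P$ if and only if $\sum_{t\ge1}\varphi(t)^2/t^2<\infty$.

(b) $\varphi$ is sustainable in $\mathcal P_h$ if and only if $\varphi(t)=O(\sqrt t)$.

When the condition fails, the class contains a market in which $P(E_\varphi)=0$ for every strategy.

**Proof.** Put $\phi_j=2^{-j/2}\varphi(2^j)$. By monotonicity, the series in (a) converges exactly when $\sum_j\phi_j^2<\infty$.

*Sufficiency in (a).* Use $f(t)=2^{1-j}\varphi(2^{j+2})/s_{\min}$ for $2^j\le t<2^{j+1}$ and $j\ge J$, and $f(t)=0$ earlier. For large $J$ we have $\sum_tf(t)^2\le\varepsilon$. Since $D_{t,i}\le1$, bankruptcy has probability at most $\varepsilon$.

The series $\sum f(t)(X(t)-s_{\theta(t)})$ and $\sum f(t)^2X(t)^2$ converge almost surely. So on survival, $\log V(t)=\sum_{k<t}f(k)s_{\theta(k)}+O(1)$. The last complete dyadic block alone contributes at least $2\varphi(t)$.

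*Sufficiency in (b).* Choose $\chi$ with $2\sum_is_i\sqrt{\chi\pi_i}>\limsup\varphi(t)/\sqrt t$. Let $\delta=\varepsilon/(m(1+2\chi))$, and choose $k_0$ with $\sum_{k\ge k_0}e^{-2\delta^2\sqrt k}\le\delta$. With $W_{i,k}$ as above, let $\nu_i$ be the first $k\ge k_0$ for which

$$
\frac1k\sum_{j\le k}\min(W_{i,j}^2,k^{1/4})\ge1-\delta.
$$

It is finite almost surely, by the strong law applied at each fixed truncation level. Put $z_i=\nu_i^{1/4}$. Hoeffding's inequality and a union bound over $k$ show that, with probability at least $1-\delta$, the function $z\mapsto E(W_{i,1}^2-z)_+$ is at most $2\delta$ at $z=z_i$.

Do not invest during the first $\nu_i$ visits to $i$, and use $f_k=(z_i+k/\chi)^{-1/2}$ at visit $\nu_i+k$. On the event just described, the conditional probability that $f_kW_{i,\nu_i+k}\le-1$ for some $k$ is at most $2\chi\delta$, because

$$
\sum_{k\ge1}P(W^2\ge z+k/\chi)\le\chi E(W^2-z)_+.
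$$

So bankruptcy has probability at most $m(1+2\chi)\delta=\varepsilon$.

Write $X_k=s_i+W_{i,\nu_i+k}$. Finite variance gives $f_kX_k\to0$ almost surely. The series $\sum k^{-1/2}f_k(X_k-s_i)$ and $\sum k^{-1/2}f_k^2X_k^2$ converge almost surely. By Kronecker's lemma, $\sum_{k\le N}\log(1+f_kX_k)\sim2s_i\sqrt{\chi N}$ on survival. Since $N_i(t)/t\to\pi_i$, we get $\log V(t)/\sqrt t\to2\sum_is_i\sqrt{\chi\pi_i}$, as required.

*A family of markets.* Let $\zeta_t\ge0$ satisfy $E\zeta_t^2\le1/4$, and put $R_t=(\zeta_t^2+1-E\zeta_t^2)^{1/2}$. Then $R_t\ge\max(\zeta_t,1/2)$ and $ER_t^2=1$. Take

$$
B(t)=b_{\theta(t)}+R_t\Sigma_{\theta(t)}^{1/2}Q_t,
$$

where the $Q_t$ are standard Gaussian vectors, and all the $\zeta_t$, the $Q_t$ and the chain are independent.

For any strategy let $g(t)=(u(t)'\Sigma_{\theta(t)}u(t))^{1/2}/V(t)$ on $A(t)$, and $g(t)=0$ otherwise. On $A(t)$ and given $\mathcal F_t$, the ratio $V(t+1)/V(t)$ has the law of $1+g(t)(\mu+R_tN)$, with $|\mu|\le s_{\max}$ and $N$ an independent standard normal variable.

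Put $\kappa=P(N\le-2-2s_{\max})>0$ and $\Psi_t(g)=P(g\zeta_t\ge1)$. The conditional probability of a first bankruptcy in period $t$ is at least $\kappa$ if $g(t)\ge1$, and at least $\kappa\Psi_t(g(t))$ if $g(t)<1$. The sum of these conditional probabilities has mean at most $1$. Hence, almost surely,

$$
g(t)<1\text{ for all large }t,\qquad S:=\sum_t\Psi_t(g(t))<\infty. \tag{19}
$$

Also, $1_{A(t)}V(t)\exp(-(1+s_{\max})\sum_{k<t}g(k))$ is a nonnegative supermartingale, so it is almost surely bounded. Thus, almost surely on $E_\varphi$,

$$
\sum_{k<t}g(k)\ge\frac{\varphi(t)}{2+s_{\max}}\quad\text{for all large }t. \tag{20}
$$

For $\lambda>0$ and $\xi$ uniform, write $\zeta^\lambda=\lambda/(2\xi+2\lambda^2)$. Then $E(\zeta^\lambda)^2\le1/4$ and

$$
P(g\zeta^\lambda\ge1)=\min\{1,(\lambda g/2-\lambda^2)_+\}. \tag{21}
$$

*Necessity in (a).* If $\sum\phi_j^2=\infty$, there are $z_j\ge0$ with $\sum z_j^2<\infty$ and $\sum z_j\phi_j=\infty$. Let $\lambda_t=\sum_{j:\,2^j>t}2^{-j/2}z_j>0$. Then

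$$
\sum_{t\ge0}\lambda_t^2=\sum_{j,k}z_jz_k2^{-|j-k|/2}<\infty.
$$

Give $\zeta_t$ the law of $\zeta^{\lambda_t}$. By (19) and (21), almost surely

$$
\sum_j2^{-j/2}z_j\sum_{t<2^j}g(t)=\sum_t\lambda_tg(t)<\infty.
$$

Under (20) the left side is infinite. Hence $P(E_\varphi)=0$.

*Necessity in (b).* If $\varphi(t)/\sqrt t$ is unbounded, choose $T_j\uparrow\infty$ with $\varphi(T_j)\ge4^j\sqrt{T_j}$ for $j\ge1$. Give every $\zeta_t$ the mixture, with weights $2^{-j}$, of the laws of $\zeta^\lambda$ for $\lambda=T_j^{-1/2}$. This market is homogeneous. By (21),

$$
\sum_{t<T_j}g(t)1_{\{g(t)<1\}}\le2\sqrt{T_j}\,(2^jS+1).
$$

By (19), the full sum $\sum_{t<T_j}g(t)$ is then $o(\varphi(T_j))$ almost surely. This contradicts (20), so again $P(E_\varphi)=0$. ■

**Remark 5.** Every multiple of $\sqrt t$ is sustainable in $\mathcal P_h$. In $\mathcal P$, a rate eventually equal to $\sqrt t/(\log t)^r$ is sustainable exactly when $r>1/2$. The markets used for necessity have one noise sequence independent of $\theta$, so Theorem 5 also holds for the smaller classes described in Remark 2.

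## 6. CONCLUSION

For a regime-switching market with a riskless asset and conditionally independent returns of which two moments are known, we determined the best wealth compatible with a given bankruptcy risk, up to a factor polynomial in the horizon. Under (H) its logarithm grows like $a\sqrt T$, with $a$ given by (3). An explicit randomized strategy attains this value, and an explicit homogeneous market shows that it cannot be improved. We also bounded the growth allowed by the Tchebycheff constraints and characterized the sustainable growth rates.

The finite-horizon results are asymptotic, and the constants in the error terms were not optimized. We have not determined the exact value at a fixed horizon, the boundary case $L=\infty$, $\varepsilon=\varepsilon^*$, or the sharp constant when several regimes are known to share one noise law.
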